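# A Short Convergence Proof for an Augmented Lagrangian Method with a Random Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Greenstein and Hallak: almost surely, every cluster point of their sampling-based Augmented Lagrangian method is a critical point of the underlying nonconvex composite problem. We measure progress by the Augmented Lagrangian of the true operator. Each estimation error then appears multiplied by a step length, and the analysis reduces to one quadratic inequality. The only probabilistic estimate is the variance of a sample mean. As a by-product, the sampling rate $t^{1+\epsilon}$, previously justified for sub-Gaussian matrices, suffices under finite variance.

**Keywords.** Augmented Lagrangian · nonconvex composite optimization · sampling · square-summable errors

## 1 Introduction

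### 1.1 Problem Formulation

We consider the problem

$$
\min_{x\in\mathbb R^n}\; F(x):=h(x)+P(Ax),\qquad A:=\mathbb E[M]. \tag{P}
$$

Here $h:\mathbb R^n\to\mathbb R$ is of class $C^2$, and $P:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.), with a nonempty-valued proximal mapping. The matrix $A$ is unknown and is estimated from samples of $M$.

Greenstein and Hallak [3] introduced the *Iterative Sampling Alternating Directions* (ISAD) method for (P). Iteration $t$ performs an alternating Augmented Lagrangian (AL) update in which a sample mean $A_t$ stands in for $A$. Their main result [3, Theorem 3] says that, if the iterates are bounded, their cluster points are almost surely critical. We prove it as follows.

> **Proof outline.**
> 1. **Sampling (Lemma 1).** The errors $A_t-A$ are almost surely square-summable.
> 2. **Criticality (Theorem 2).** If the steps tend to zero, criticality follows by taking the limit in the inequality that defines the proximal update.
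> 3. **Vanishing steps (Theorem 3).** The $\ell_2$ norm $X$ of the $x$-steps up to time $N$ satisfies $X^2=O(1+X)$ uniformly in $N$, so it stays bounded.

### 1.2 Literature Review

**Augmented Lagrangian literature.** For a known matrix and a fixed penalty, the AL update is the proximal ADMM of Li and Pong [4]. We use two ideas from their proof, both also used in [3]: the one-step inequality (10) below, and the control of multiplier steps by primal steps. Li and Pong credit the second idea to Ames and Hong [1]. We bound the ascent caused by the multipliers cumulatively, as Lin, Yang, Chen and Ma [5] do in a different, deterministic setting.

**Unknown operator literature.** Aybat, Ahmadi and Shanbhag [2] study AL schemes that learn the data of a convex problem while solving it. For the nonconvex model (P), the only convergence proof we know is that of [3]. It follows the AL function of the current estimate $A_t$, which changes at every iteration. The resulting drift is of first order in $A_{t+1}-A_t$, and its sum must be bounded [3, Lemma 10 and Appendix C]. This is done through almost sure decay rates for both the running means and the batch means. The rates come from Chebyshev's or Hoeffding's inequality, depending on the sampling regime, and the Borel–Cantelli lemma.

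**Inexact methods literature.** Absorbing the product of an error and a step into a quadratic decrease is a standard device; see Sun, Jiang, Cheng and Zhu [8], whose applications include an ADMM with additive errors. Fixing a sample path with square-summable errors is also familiar. Peng [6], for example, does so for an ADMM in reinforcement learning. For ISAD, [3, Section 6.1] suggests that square-summability might suffice, but does not prove it.

### 1.3 Contribution

- **A simpler proof.** We follow the AL function of the true matrix $A$, which the algorithm never evaluates. This function does not move, so there is no drift to bound. The proof needs no tail inequalities, batch means or case distinction between sampling regimes. The passage to the limit needs neither subdifferential calculus nor convergence of the values of $P$.
- **Weaker sampling requirements.** The same proof covers all sample sizes with $\sum_t 1/\theta_t<\infty$. Under finite variance, this lowers the requirement from $t^{2+\epsilon}$ to $t^{1+\epsilon}$. It also confirms the suggestion of [3, Section 6.1].

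### 1.4 Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For any sequence, $\Delta u_t:=u_t-u_{t-1}$.

A vector $v$ is a *regular subgradient* of $f$ at $x$ if $f(x)$ is finite and

$$f(u)\ge f(x)+\langle v,u-x\rangle+o(\|u-x\|).$$

The general subdifferential $\partial f(x)$ consists of the limits of regular subgradients at points $x^k\to x$ with $f(x^k)\to f(x)$ [7, Definition 8.3]. In particular, it contains the regular subgradients at $x$. A point $x$ is *critical* for (P) if $0\in\partial F(x)$.

## 2 Mathematical Ingredients

### 2.1 The sampling mechanism

We work under the blanket assumption of [3].

**Assumption 1.** The samples $M^1,M^2,\dots\in\mathbb R^{n\times n}$ are i.i.d., their entries have finite variance, and their mean $A$ is invertible.

Set $\sigma:=\lambda_{\min}(A^TA)=\lambda_{\min}(AA^T)>0$.

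**Definition 1 (sampling regime).** A sampling regime is a deterministic sequence of positive integers $\theta_1\le\theta_2\le\cdots$ with $\sum_t1/\theta_t<\infty$. The estimator and its error are

$$A_t:=\frac1{\theta_t}\sum_{i=1}^{\theta_t}M^i,\qquad \delta_t:=A_t-A.$$

The two regimes of [3], namely $t^{1+\epsilon}$ for sub-Gaussian entries and $t^{2+\epsilon}$ otherwise, both qualify once rounded to integers. So do their positive multiples.

### 2.2 The Augmented Lagrangian

For $w=(x,y,z)$, a penalty $\beta>0$ and a matrix $B$, let

$$\mathcal L_\beta(w;B):=h(x)+P(y)-\langle z,Bx-y\rangle+\frac\beta2\|Bx-y\|^2 .$$

We also fix a convex $C^2$ function $\phi:\mathbb R^n\to\mathbb R$, with Bregman distance

$$D_\phi(x,u):=\phi(x)-\phi(u)-\langle\nabla\phi(u),x-u\rangle\ge0 .$$

### 2.3 Penalty adaptation

The penalty is tuned using the *empirical Lipschitz constants* of a sequence $\{x_t\}$. These are the least $\mu,\nu\ge0$ such that, for all $t\ge1$,

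$$
\begin{aligned}
\|\nabla(h+\phi)(x_t)-\nabla(h+\phi)(x_{t-1})\|&\le\mu\|\Delta x_t\|,\\
\|\nabla\phi(x_t)-\nabla\phi(x_{t-1})\|&\le\nu\|\Delta x_t\|.
\end{aligned}
$$

They are finite for bounded sequences, because $h$ and $\phi$ are $C^2$.

## 3 The Iterative Sampling Alternating Directions Method

**ISAD** [3, Algorithm 2]. Given $x_0,z_0\in\mathbb R^n$ and $\beta_0>0$, repeat for $t=1,2,\dots$:

1. Form $A_t$.
2. Choose $y_t\in\operatorname{argmin}_y\mathcal L_{\beta_{t-1}}(x_{t-1},y,z_{t-1};A_t)$.
3. Choose a stationary point $x_t$ of $g^t(x):=\mathcal L_{\beta_{t-1}}(x,y_t,z_{t-1};A_t)+D_\phi(x,x_{t-1})$.
4. Set $z_t=z_{t-1}-\beta_{t-1}(A_tx_t-y_t)$.
5. Obtain $\beta_t>0$ from a penalty oracle.

Write $w_t:=(x_t,y_t,z_t)$. Since $P$ is proper, Step 2 gives $P(y_t)<\infty$. Steps 3 and 4 give

$$A_t^Tz_t=\nabla(h+\phi)(x_t)-\nabla\phi(x_{t-1}), \tag{1}$$

$$y_t=A_tx_t+\Delta z_t/\beta_{t-1}. \tag{2}$$

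The remaining hypotheses are those of [3, Assumption 3 and Definition 5].

**Assumption 2.** The sequence $\{w_t\}$ is bounded. The bound may depend on the sample path.

**Definition 2 (APO).** The oracle in Step 5 is an *Adaptive Penalty Oracle* if, almost surely, there are $K\ge1$ and $\beta,\rho>0$, depending on the path, such that

$$\beta_{t-1}=\beta\quad\text{and}\quad g^t(x_t)-g^t(x_{t-1})\le-\frac\rho2\|\Delta x_t\|^2\qquad\text{for all }t\ge K, \tag{3}$$

$$\rho>\frac{8(\mu^2+\nu^2)}{\beta\sigma}. \tag{4}$$

## 4 The Sampling Mechanism

Probability enters only through the following lemma.

**Lemma 1.** *Under Assumption 1, for any sampling regime, $\sum_t\|\delta_t\|^2<\infty$ almost surely. In particular, $A_t\to A$ almost surely.*

*Proof.* Let $v$ be the sum of the variances of the entries of $M$. By independence, $\mathbb E\|\delta_t\|_F^2=v/\theta_t$. Hence $\mathbb E\sum_t\|\delta_t\|^2\le v\sum_t1/\theta_t<\infty$. ∎

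## 5 Meta Algorithm Implementation and Analysis

We first check that the general oracle of [3, Algorithm 3] is an APO. The main theorem holds for every APO and does not depend on this check.

Let $\zeta_t$ and $\xi_t$ be the squared empirical Lipschitz constants of $x_0,\dots,x_t$, so that $\zeta_t\uparrow\mu^2$ and $\xi_t\uparrow\nu^2$. Fix $\epsilon>0$ and set

$$
\tilde\sigma_t:=\lambda_{\min}(A_t^TA_t),\qquad
\rho_t:=\frac{2\,(g^t(x_{t-1})-g^t(x_t))}{\|\Delta x_t\|^2},\qquad
\tau_t:=\frac{32(\zeta_t+\xi_t+\epsilon)}{\beta_{t-1}\tilde\sigma_t}.
$$

The *general oracle* keeps the penalty if $\Delta x_t=0$, or $\tilde\sigma_t=0$, or $\rho_t>\tau_t$. Otherwise it doubles the penalty. As in [3], it works because a large penalty makes $g^t$ strongly convex on a ball containing the iterates.

**Theorem 1.** *Under Assumptions 1 and 2, for any sampling regime, the general oracle is an APO.*

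*Proof.* By Lemma 1, almost surely $\tilde\sigma_t\to\sigma>0$. Choose $\gamma$ with $\nabla^2(h+\phi)\succeq-\gamma I$ on a closed ball containing $\{x_t\}$. Taylor's formula for $g^t$ at its stationary point $x_t$ gives $\rho_t\ge\beta_{t-1}\tilde\sigma_t-\gamma$ whenever $\Delta x_t\ne0$.

If the penalty doubled infinitely often, this lower bound would tend to $\infty$ while $\tau_t\to0$. The doubling would then stop, a contradiction. So $\beta_t$ is eventually a constant $\beta$, and

$$\tau_t\to2\rho,\qquad\text{where }\rho:=\frac{16(\mu^2+\nu^2+\epsilon)}{\beta\sigma}.$$

For large $t$ no doubling occurs, so either $\Delta x_t=0$ or $\rho_t>\tau_t>\rho$. This gives (3), and $\rho$ satisfies (4). ∎

Next we show that vanishing steps imply criticality.

**Theorem 2.** *Suppose that, along a run of ISAD, $A_t\to A$, $\Delta w_t\to0$, and $\beta_t=\beta$ for large $t$. Then every cluster point $w^*=(x^*,y^*,z^*)$ satisfies*

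$$A^Tz^*=\nabla h(x^*),\qquad y^*=Ax^*,\qquad -z^*\in\partial P(y^*),\qquad 0\in\partial F(x^*). \tag{5}$$

*Proof.* Along a subsequence, both $w_t$ and $w_{t-1}$ tend to $w^*$. The two equalities in (5) are the limits of (1) and (2). By Step 2, for every $y$,

$$
P(y_t)+\langle z_{t-1},y_t\rangle+\frac\beta2\|A_tx_{t-1}-y_t\|^2\le P(y)+\langle z_{t-1},y\rangle+\frac\beta2\|A_tx_{t-1}-y\|^2 .
$$

Take the lower limit along the subsequence. Since $P$ is l.s.c.,

$$P(y)\ge P(y^*)-\langle z^*,y-y^*\rangle-\frac\beta2\|y-y^*\|^2\qquad\text{for all }y. \tag{6}$$

As $P$ is proper, $P(y^*)$ is finite, and $-z^*$ is a regular subgradient of $P$ at $y^*$. Now put $y=Ax$ in (6) and use the two equalities:

$$F(x)-F(x^*)\ge h(x)-h(x^*)-\langle\nabla h(x^*),x-x^*\rangle-\frac\beta2\|A(x-x^*)\|^2 .$$

The right side is $o(\|x-x^*\|)$, so $0\in\partial F(x^*)$. ∎

We can now prove the main result, which contains [3, Theorem 3].

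**Theorem 3.** *Let ISAD be run with any sampling regime and any APO, and let Assumptions 1 and 2 hold. Then, almost surely, $\sum_t\|\Delta w_t\|^2<\infty$ and every cluster point $(x^*,y^*,z^*)$ satisfies (5). In particular, $x^*$ is a critical point of (P).*

*Proof.* By Lemma 1 and the hypotheses, almost every path has three properties: $\sum_t\|\delta_t\|^2<\infty$, relations (3) and (4) hold, and $\{w_t\}$ lies in a closed ball $\mathcal B$. Fix such a path. By Theorem 2, it suffices to prove that $\sum_t\|\Delta w_t\|^2<\infty$.

For $N>K$, let

$$X:=\Big(\sum_{t=K+1}^N\|\Delta x_t\|^2\Big)^{1/2},$$

and define $Y,Z,W$ in the same way from $y_t,z_t,w_t$. Below, $t>K$. The constants in $O(\cdot)$ may depend on the path, but not on $t$ or $N$.

**Milestone 1: $X$ controls all the steps.** Substitute $A_t=A+\delta_t$ in (1) and (2), and subtract consecutive equations. Since $\|A^Tu\|\ge\sqrt\sigma\|u\|$ and the iterates are bounded,

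$$
\begin{aligned}
\sqrt\sigma\,\|\Delta z_t\|&\le\mu\|\Delta x_t\|+\nu\|\Delta x_{t-1}\|+O(\|\delta_t\|+\|\delta_{t-1}\|),\\
\|\Delta y_t\|&\le\|A\|\,\|\Delta x_t\|+\beta^{-1}(\|\Delta z_t\|+\|\Delta z_{t-1}\|)+O(\|\delta_t\|+\|\delta_{t-1}\|).
\end{aligned}
$$

Take $\ell_2$ norms over $K<t\le N$ and apply the triangle inequality. The errors contribute $O(1)$. The delayed sequences $\Delta x_{t-1}$ and $\Delta z_{t-1}$ have norms at most $X+\|\Delta x_K\|$ and $Z+\|\Delta z_K\|$. Therefore

$$\sqrt\sigma\,Z\le(\mu+\nu)X+O(1),\qquad Y\le\|A\|X+2Z/\beta+O(1), \tag{7}$$

and hence

$$W\le X+Y+Z=O(1+X). \tag{8}$$

**Milestone 2: one iteration, measured with the true matrix.** Consider the difference

$$R_t(w):=\mathcal L_\beta(w;A_t)-\mathcal L_\beta(w;A)=\langle\beta(Ax-y)-z,\delta_tx\rangle+\frac\beta2\|\delta_tx\|^2 .$$

The functions $h$ and $P$ cancel, and we use the last expression to define $R_t$ for all $w$. It is a quadratic form in $w$ with coefficients $O(\|\delta_t\|)$, so its gradient is $O(\|\delta_t\|)$ on $\mathcal B$. Thus

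$$|R_t(w_t)-R_t(w_{t-1})|=O(\|\delta_t\|\,\|\Delta w_t\|). \tag{9}$$

Now follow $\mathcal L_\beta(\cdot\,;A_t)$ through iteration $t$. The $y$-update does not increase it. The $x$-update lowers it by at least $\frac\rho2\|\Delta x_t\|^2$, by (3) and $D_\phi\ge0$. The $z$-update raises it by $-\langle\Delta z_t,A_tx_t-y_t\rangle=\|\Delta z_t\|^2/\beta$. So

$$\mathcal L_\beta(w_t;A_t)-\mathcal L_\beta(w_{t-1};A_t)\le-\frac\rho2\|\Delta x_t\|^2+\frac1\beta\|\Delta z_t\|^2 . \tag{10}$$

By (9), replacing $A_t$ with $A$ gives

$$\mathcal L_\beta(w_t;A)-\mathcal L_\beta(w_{t-1};A)\le-\frac\rho2\|\Delta x_t\|^2+\frac1\beta\|\Delta z_t\|^2+O(\|\delta_t\|\,\|\Delta w_t\|). \tag{11}$$

**Combining the milestones.** Sum (11) over $K<t\le N$. The left side telescopes to $\mathcal L_\beta(w_N;A)-\mathcal L_\beta(w_K;A)$. This is bounded below uniformly in $N$, because the proper l.s.c. function $\mathcal L_\beta(\cdot\,;A)$ is bounded below on $\mathcal B$ and finite at $w_K$. By the Cauchy–Schwarz inequality, the error terms sum to $O(W)$. Using (7) and (8), we obtain

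$$\frac\rho2X^2\le\frac{Z^2}\beta+O(1+W)\le\frac{(\mu+\nu)^2}{\beta\sigma}X^2+O(1+X).$$

Since $(\mu+\nu)^2\le2(\mu^2+\nu^2)$, condition (4) makes the coefficient of $X^2$ on the right smaller than $\rho/4$. Hence $X^2=O(1+X)$, so $X$ is bounded independently of $N$. By (8), so is $W$. This is the required square-summability. ∎

**Remark 1 (other estimators).** This section uses the samples only through the conclusion of Lemma 1. Theorems 1 and 3 therefore hold for any matrices $A_t$, random or not, with $A$ invertible and $\sum_t\|A_t-A\|^2<\infty$ almost surely. They need not be averages, and they need not be unbiased.

## 6 Conclusion

When progress is measured with the true operator, the convergence of ISAD follows from the variance of a sample mean and one quadratic inequality. The argument treats both sampling regimes of [3] at once and shows that the sub-Gaussian hypothesis is unnecessary. As in [3], boundedness of the iterates is assumed and the conclusion concerns cluster points. Sufficient conditions for boundedness, and convergence of the whole sequence, are not addressed here.
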